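# Limits of quasi-random sampling for t copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast quasi-Monte Carlo estimators converge for a $d$-dimensional $t$ copula with $\nu$ degrees of freedom. Let $k\ge3$ be the number of uniform inputs, so that $k=d$ for the conditional distribution method and $k=d+1$ for the usual stochastic representation, and put $\alpha=(\nu+1)/(\nu+k-1)$. For integrands with $k$ continuous derivatives on the closed unit cube, the error is at most a constant times the $\alpha$th power of the star discrepancy, and scrambled nets have variance $O(n^{-1-\alpha})$. Under mild non-degeneracy conditions on the integrand and the correlation matrix, both bounds are sharp up to constants. For the conditional distribution method, we further show that no low-discrepancy sequence has a better exponent on average over the correlation matrix: for a quadratic integrand, the mean squared error is at least $n^{-1-\alpha}$ up to a power of $\log n$. For Sobol' and Halton points, with or without digital shifts or scrambling, this holds without logarithms and for local averages.

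## 1 Introduction

Many quantities in finance and insurance are expectations $\mathbb E[\Psi(\boldsymbol U)]$, where $\boldsymbol U$ is distributed according to a $d$-dimensional copula $C$. A sampling algorithm for $C$ is a map $\phi_C:[0,1)^k\to[0,1]^d$ that carries the uniform distribution to $C$. Together with a point set $P_n=\{\boldsymbol v_1,\dots,\boldsymbol v_n\}$, it gives an estimator and an error,
$$
\hat\mu_n=\frac1n\sum_{i=1}^n\Psi(\phi_C(\boldsymbol v_i)),\qquad e_n=\hat\mu_n-\mathbb E[\Psi(\boldsymbol U)].
$$
Quasi-Monte Carlo (QMC) methods use a low-discrepancy point set, with the aim of replacing the Monte Carlo rate $n^{-1/2}$ by $n^{-1+\varepsilon}$.

Cambou et al. (2017) developed this approach for the common copula families. Building on Hlawka and Mück (1972), they gave conditions under which the conditional distribution method (CDM) attains the faster rate. These conditions require bounded derivatives of the conditional copulas, which excludes the $t$ copula. The same authors derived the CDM for the $t$ copula in closed form and included it in their experiments with test functions, where errors often decayed like $n^{-1}$. They left two questions for later work: which variance rates follow from smoothness of $\Psi$, and when one sampling algorithm is better for QMC than another.

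The general theory mainly provides sufficient conditions. Basu and Owen (2016) study when a composition has bounded variation. Under the boundary growth condition of Owen (2006) with arbitrarily small growth exponents, scrambled nets have root mean squared error $O(n^{-1+\varepsilon})$; see He et al. (2023) and Liu (2024). Discontinuous integrands are treated in He and Wang (2015) and He (2018). Closest to our setting is He et al. (2023, Theorem 4.1), on importance sampling with a multivariate $t$ proposal. Their upper bound is at best $O(n^{-1+(d+3)/\nu+\varepsilon})$. We are not aware of sharp rates, or of lower bounds, for $t$ copulas.

We show that the rate $n^{-1+\varepsilon}$ fails for $t$ copulas even when $\Psi$ is a quadratic polynomial, and we determine what replaces it. For the CDM and the usual stochastic representation, with $k\ge3$ inputs, the answer is governed by
$$
\theta=\nu+k-1,\qquad \alpha=\frac{\nu+1}{\theta}<1. \tag{1}
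$$
For smooth $\Psi$, under non-degeneracy conditions, the worst error among point sets of discrepancy at most $\delta$ has exact order $\delta^\alpha$. The variance of scrambled nets then has exact order $n^{-1-\alpha}$.

This leaves open whether other points or other randomizations could do better. Our main results, Propositions 3 and 4, rule this out for the CDM and low-discrepancy points, on average over the correlation matrix. They are results on irregularities of distribution in the tradition of Roth (1954), Beck (1984) and Alexander (1990), with a single smooth integrand in place of indicator functions. The loss is due to the sampling algorithm: points built directly for a given copula can integrate every function of bounded variation at the rate $n^{-1+\varepsilon}$; see Aistleitner and Dick (2015, Corollary 2).

Section 2 recalls what we need about quasi-random numbers, and Section 3 describes the two algorithms. The results are stated in Section 4 and applied to a test function in Section 5. Section 6 concludes. The longer proofs are in the appendix.

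## 2 Quasi-random numbers

We refer to Niederreiter (1992) for background. Lebesgue measure is denoted by $\lambda$, an *interval* is an axis-parallel box, and points are counted with multiplicity.

### 2.1 Discrepancy

The *star discrepancy* of $P_n\subseteq[0,1)^k$ is
$$
D^*(P_n)=\sup_{\boldsymbol z}\Big|\frac{\#(P_n\cap[\boldsymbol 0,\boldsymbol z))}{n}-\lambda([\boldsymbol 0,\boldsymbol z))\Big|.
$$
For an arbitrary interval, the corresponding difference is at most $2^kD^*(P_n)$. A sequence has *low discrepancy* if its first $n$ points satisfy $D^*(P_n)=O(n^{-1}\log^kn)$.

We also use a multiplicative measure of uniformity. The *count ratio* $\Lambda(P_n)$ is the smallest $\Lambda\ge1$ such that
$$
\frac1\Lambda\le\frac{1+\#(P_n\cap B)}{1+n\lambda(B)}\le\Lambda\quad\text{for all intervals }B.
$$
Clearly $\Lambda(P_n)\le1+2^knD^*(P_n)$.

### 2.2 Nets and sequences

An *elementary interval* of shape $\boldsymbol\ell\in\mathbb N_0^k$ in base $b$ is a product of intervals $[h_jb^{-\ell_j},(h_j+1)b^{-\ell_j})\subseteq[0,1)$ with integers $h_j$. Its volume is $b^{-|\boldsymbol\ell|}$, where $|\boldsymbol\ell|=\sum_j\ell_j$. A set of $n=b^m$ points is a *$(t,m,k)$-net* if every elementary interval of volume $b^{t-m}$ contains $b^t$ of them. The Sobol' sequence provides such nets in base 2, with $t$ depending only on $k$.

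More generally, allow a base $b_j$ in coordinate $j$, and suppose that $|\#(P_n\cap E)-n\lambda(E)|\le\beta$ for all elementary intervals $E$. This holds with $\beta=b^t$ for nets and for all initial segments of the Sobol' sequence. It holds with $\beta=1$ for all initial segments of (generalized) Halton sequences. Every interval $B$ is covered by $2^k$ elementary intervals of volume at most $\lambda(B)\prod_jb_j$, and contains one of volume at least $\lambda(B)/\prod_j(2b_j)$. Hence
$$
\Lambda(P_n)\le(1+\beta)\prod_j(2b_j),\quad\text{uniformly in }n. \tag{2}
$$

### 2.3 Randomized quasi-Monte Carlo

Random digital shifts and the nested uniform scrambling of Owen (1995) make each point uniformly distributed. Both permute the elementary intervals of each shape. They therefore preserve the net property and (2) almost surely.

Let $V_l$ be the space of functions on $[0,1)$ that are constant on the elementary intervals of length $b^{-l}$, with $V_{-1}=\{0\}$. Let $\Pi_{\boldsymbol\ell}$ be the orthogonal projection onto $\bigotimes_j(V_{\ell_j}\ominus V_{\ell_j-1})$. The following is due to Owen (1997, 1998).

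**Theorem 1 (Variance of scrambled nets).** *For every $(t,m,k)$-net in base $b$ there are numbers $0\le\Gamma_{\boldsymbol\ell}\le b^t\big(\frac{b+1}{b-1}\big)^k$ such that, for all $g\in L_2$, the average of $g$ over the scrambled net has variance*
$$
\frac1n\sum_{\boldsymbol\ell\ne\boldsymbol 0}\Gamma_{\boldsymbol\ell}\|\Pi_{\boldsymbol\ell}g\|_2^2 .
$$
*Moreover, $\Gamma_{\boldsymbol\ell}=0$ if $|\boldsymbol\ell|\le m-t$.*

## 3 Quasi-random t copula samples

Let $\nu>0$, let $F=t_\nu$ be the Student distribution function, and write $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $\Sigma=AA^\top$ be a positive definite correlation matrix with lower triangular Cholesky factor $A=(a_{ij})$. If $\boldsymbol Y$ has the spherical $t_\nu$ distribution, then
$$
\boldsymbol X=A\boldsymbol Y,\qquad \boldsymbol U=(F(X_1),\dots,F(X_d))
$$
gives a sample from the $t$ copula. The two algorithms differ in how they generate $\boldsymbol Y$. In both, $\boldsymbol Y$ does not depend on $\Sigma$.

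### 3.1 Conditional distribution method ($k=d$)

With $\nu_j=\nu+j-1$, put
$$
T_j=\frac{t_{\nu_j}^{-1}(v_j)}{\sqrt{\nu_j}},\qquad R_j=\sqrt\nu\,\langle T_1\rangle\cdots\langle T_j\rangle,\qquad Y_j=R_{j-1}T_j, \tag{3}
$$
where $R_0=\sqrt\nu$. Then $R_j^2=\nu+Y_1^2+\dots+Y_j^2$, and (3) inverts the conditional distributions of $\boldsymbol Y$. Since $A$ is lower triangular with positive diagonal, the resulting map is the CDM of Cambou et al. (2017, Section 3.1).

### 3.2 Stochastic representation ($k=d+1$)

Let $G$ be the Gamma distribution function with shape and rate $\nu/2$, and let $\Phi$ be the standard normal distribution function. The stochastic representation (SR) uses
$$
S=G^{-1}(v_1)^{-1/2},\qquad Z_j=\Phi^{-1}(v_{j+1}),\qquad Y_j=SZ_j .
$$

For both algorithms, $\phi_C$ may be defined arbitrarily on the boundary of the cube. We write $f=\Psi\circ\phi_C$, assume $k\ge3$ throughout, and define $\theta$ and $\alpha$ by (1).

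### 3.3 Where smoothness is lost

The following picture motivates the proofs. If $v_1$ is within about $R^{-\nu}$ of the relevant end of $[0,1]$, then $|\boldsymbol Y|$ is of order $R$. As the other $k-1$ inputs vary, $U_d$ passes from nearly 0 to nearly 1 across a layer of width $1/R$. This layer is usually oblique to all axes, so resolving it takes intervals of volume $R^{-\nu}R^{-(k-1)}=R^{-\theta}$. With $n$ points this is possible only up to $R=n^{1/\theta}$, where the layer has volume $R^{-\nu-1}=n^{-\alpha}$.

## 4 Analyzing the performance of t copula sampling

Some results average over correlation matrices, as follows. The first $d-1$ rows of $A$ are fixed arbitrarily, and the last row $\boldsymbol a$ varies in
$$
\mathbb S_+=\{\boldsymbol a\in\mathbb S:a_d>0\},
$$
where $\mathbb S$ is the unit sphere of $\mathbb R^d$. This produces every positive definite correlation matrix with the given upper left block. We then write $e_n(\boldsymbol a)$ for the error, and $\sigma$ for the uniform distribution on $\mathbb S$.

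### 4.1 Upper bounds

**Proposition 1 (Error and variance bounds).** *Let $\Psi\in C^k([0,1]^d)$, and use the CDM or the SR. The following hold with constants $K$ depending only on $\nu,\Sigma,\Psi$ and, for nets, on $b$ and $t$.*

1. *Every point set satisfies $|e_n|\le K\,D^*(P_n)^\alpha$.*
2. *Every scrambled $(t,m,k)$-net satisfies $\operatorname{Var}(\hat\mu_n)\le Kn^{-1-\alpha}$.*
3. *For the CDM, every such net also satisfies $\int_{\mathbb S_+}\mathbb E[e_n(\boldsymbol a)^2]\,d\sigma\le Kn^{-1-\alpha}$, where $K$ depends on $\Sigma$ only through the fixed rows.*

### 4.2 Lower bounds for a fixed copula

**Proposition 2 (Sharpness).** *Let $\Psi\in C^k([0,1]^d)$ be non-constant on at least one edge of $[0,1]^d$ parallel to the $d$th axis. For the CDM assume $\Sigma_{1d}\ne0$. For the SR assume $a_{dj}\ne0$ for all $j$. Then the following hold with constants $c>0$.*

1. *For fixed $b,t$ and all large $m$, every scrambled $(t,m,k)$-net satisfies $\operatorname{Var}(\hat\mu_n)\ge cn^{-1-\alpha}$.*
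2. *There is $t=t(k)$ such that, for all large $m$, some $(t,m,k)$-net in base 2 satisfies $|e_n|\ge cn^{-\alpha}$.*
3. *For all small $\delta$, some point set with $D^*(P_n)\le\delta$ satisfies $|e_n|\ge c\delta^\alpha$.*

**Remark 1.** Under these assumptions $f$ has unbounded Hardy–Krause variation. No bound of the form $K(\log n)D^*(P_n)$ holds either, although Cambou et al. (2017, Section 4.1) obtain such bounds for the Marshall–Olkin algorithm. If $k>\nu+3$, the nets in part 2 converge more slowly than Monte Carlo. When the assumptions hold for both algorithms, the CDM has the strictly better exponent.

### 4.3 Lower bounds for arbitrary low-discrepancy points

We now use the CDM, so that $k=d\ge3$ and $\alpha=(\nu+1)/(\nu+d-1)$. The points lie in $(0,1)^d$, as they do almost surely after randomization, and they do not depend on $\boldsymbol a$. The first result concerns the polynomial
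$$
\Psi_*(\boldsymbol u)=\sum_{j=1}^du_j(1-u_j),
$$
whose expectation is $d/6$ under every copula.

**Proposition 3 (Lower bound for all low-discrepancy sequences).** *Let $\Psi=\Psi_*$ and $\gamma=2+(\nu+1)/(d-2)$. There is $c=c(\nu,d)>0$ such that every $P_n\subseteq(0,1)^d$ with $\Lambda(P_n)^\gamma\le cn^{1-\alpha}$ satisfies*
$$
\int_{\mathbb S_+}e_n(\boldsymbol a)^2\,d\sigma\ge c\,\Lambda(P_n)^{-\gamma}\,n^{-1-\alpha}.
$$
*In particular, for every low-discrepancy sequence in $(0,1)^d$ and all large $n$, the integral is at least a positive constant times $n^{-1-\alpha}(\log n)^{-d\gamma}$.*

By Proposition 1, part 3, and (2), the power of $n$ is best possible. For point sets with bounded count ratio, we can localize the bound and allow more integrands.

**Proposition 4 (Local lower bound).** *Let $\Psi\in C^\infty([0,1]^d)$ satisfy $\partial\Psi/\partial u_d>0$ on the face $u_d=1$ and $\partial\Psi/\partial u_d\le0$ on the face $u_d=0$. For every nonempty open $O\subseteq\mathbb S_+$ and every $\Lambda_0$, there are $c>0$ and $n_0$ such that*
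$$
\int_Oe_n(\boldsymbol a)^2\,d\sigma\ge c\,n^{-1-\alpha}
$$
*for all $n\ge n_0$ and all $P_n\subseteq(0,1)^d$ with $\Lambda(P_n)\le\Lambda_0$.*

**Remark 2.** Both propositions hold for each realization of a randomized point set. By (2), they apply without logarithmic loss to digitally shifted Sobol' and generalized Halton sequences, for all large $n$. Some condition on $\Psi$ is needed, since a point set invariant under $\boldsymbol v\mapsto\boldsymbol 1-\boldsymbol v$ integrates $\Psi(\boldsymbol u)=u_d$ exactly.

**Corollary 1 (Generic correlation matrices).** *Let $\Psi$ be as in Proposition 4 and let $\varepsilon_n\to0$. For infinitely many $n$, let $P_n\subseteq(0,1)^d$ be a deterministic or random point set, not depending on $\Sigma$, with $\Lambda(P_n)\le\Lambda_0$ almost surely. Then, for all $\Sigma$ in a dense $G_\delta$ set of positive definite correlation matrices, the CDM satisfies $\mathbb E[e_n^2]>\varepsilon_nn^{-1-\alpha}$ for infinitely many $n$.*

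*Proof.* By dominated convergence, $\mathbb E[e_n^2]$ is continuous in $\Sigma$. The set of $\Sigma$ for which the inequality holds for some $n\ge N$ is therefore open. It is dense by Proposition 4 and Fubini's theorem. Now intersect over $N$ and apply Baire's theorem. ∎

## 5 Examples

### 5.1 A test function

Cambou et al. (2017, Section 5.2) consider $\Psi_1(\boldsymbol u)=3(u_1^2+\dots+u_d^2)/d$ under an exchangeable $t$ copula with $\nu=3$ and correlation $\varrho\in(0,1)$. Here $\Sigma_{1d}=\varrho$ and $a_{dj}a_{jj}=\varrho(1-\varrho)/(1+(j-2)\varrho)>0$ for $j<d$. Propositions 1 and 2 thus apply to both algorithms, and $\Psi_1$ also satisfies the assumption of Proposition 4. The exact orders are as follows.

| $d$ | Algorithm | Worst error at discrepancy $\delta$ | Root mean squared error of scrambled nets |
|---|---|---|---|
| 5 | CDM | $\delta^{4/7}$ | $n^{-11/14}$ |
| 5 | SR | $\delta^{1/2}$ | $n^{-3/4}$ |
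| 15 | CDM | $\delta^{4/17}$ | $n^{-21/34}$ |
| 15 | SR | $\delta^{2/9}$ | $n^{-11/18}$ |

These orders are asymptotic. They are compatible with steeper slopes at moderate sample sizes.

### 5.2 More inputs can be better

The same copula has the one-factor representation $X_j=S(\sqrt\varrho\,Z_0+\sqrt{1-\varrho}\,Z_j)$, which uses $d+2$ inputs. Each summand of $\Psi_1$ then depends on three inputs, through the bivariate SR with correlation $\sqrt\varrho$. Coordinate projections preserve the net property and do not increase the star discrepancy. Applying Proposition 1 to each summand therefore gives its first two bounds with $\alpha$ replaced by $(\nu+1)/(\nu+2)$, in every dimension.

For $\nu=3$, scrambled nets then have root mean squared error $O(n^{-9/10})$. So for $\Psi_1$ and $d\ge4$, this many-to-one transformation has a strictly better rate than the one-to-one CDM.

## 6 Conclusion and discussion

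We have determined the QMC rates of the two standard $t$ copula algorithms for smooth integrands, under non-degeneracy conditions. For fixed $\nu$, the exponent for scrambled nets approaches that of Monte Carlo as $d$ grows. For the CDM, no low-discrepancy sequence improves this exponent on average over the correlation matrix.

The results of Section 4.3 are averaged or generic in $\Sigma$. They do not determine the variance of a digitally shifted sequence at one prescribed matrix, and we have not proved them for the SR. These two questions remain open, as does the case of non-smooth functionals such as expected shortfall.

## Appendix: Proofs

The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on the quantities fixed in the statement being proved. We write $x\asymp y$ for $cy\le x\le Ky$, and $\partial_J=\prod_{j\in J}\partial/\partial v_j$. We often use
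$$
|F^{(l)}(x)|\le K\langle x\rangle^{-\nu-l},\qquad l\ge1,
$$
and the chain rule
$$
\partial_J\,g(\boldsymbol X)=\sum_{\{J_1,\dots,J_s\}}\ \sum_{i_1,\dots,i_s}\frac{\partial^sg}{\partial x_{i_1}\cdots\partial x_{i_s}}(\boldsymbol X)\prod_{l=1}^s\partial_{J_l}X_{i_l}, \tag{4}
$$
where the first sum runs over the partitions of $J$ into nonempty blocks.

### Proof of Proposition 1

For part 1, take $b=2$ and let $\delta$ be the power of $1/2$ with $\delta/2<D^*(P_n)\le\delta$. For parts 2 and 3, take $\delta=b^{t-m}$. Let $\mathcal H$ be the span of the indicators of elementary intervals of volume at least $\delta$. The scrambled net integrates $\mathcal H$ exactly. By Theorem 1, part 2 follows if the squared $L_2$ distance from $f$ to $\mathcal H$ is at most $K\delta^\alpha$.

*Step 1: Pieces.* Call $g$ a *piece* if $|g|\le K$, if $g$ vanishes outside an elementary interval $B=\prod_jB_j$, and if one of the following holds:

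- $\lambda(B)\le K\delta$;
- $\lambda(B)\ge\delta$, and on $B$ all $\partial_Jg$ are continuous and satisfy $|\partial_Jg|\le K/\prod_{j\in J}\lambda(B_j)$.

We claim that a piece has integration error at most $K\delta$ in part 1. We also claim that it is within squared distance $K\delta$ of an element of $\mathcal H$ that vanishes outside $B$.

Both claims are clear for the first kind. For the second kind, apply the fundamental theorem of calculus in each variable, starting from the lower corner of $B$. This writes $g$ as a signed mixture of indicators of intervals, with total mass at most $K$, and gives the error bound. Next, rescale $B$ to the unit cube. Then $\|\Pi_{\boldsymbol\ell}g\|_\infty\le Kb^{-|\boldsymbol\ell|}$. Keep the terms with $\lambda(B)b^{-|\boldsymbol\ell|}\ge\delta$. Before rescaling, the remaining terms have squared norm at most
$$
K\lambda(B)\sum_{b^{-|\boldsymbol\ell|}<\delta/\lambda(B)}b^{-2|\boldsymbol\ell|}\le K\delta .
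$$

*Step 2: A partition.* Partition $(0,1)$ as follows. Take the elementary intervals of length $b^{-2}$ other than the first and last. For each $q\ge3$, add those of length $b^{-q}$ in $[b^{-q},b^{1-q})\cup[1-b^{1-q},1-b^{-q})$. There are boundedly many intervals of each length $b^{-q}$, and $\min(v,1-v)\asymp b^{-q}$ on each.

Let $Q$ be a product of such intervals, with lengths $b^{-q_1},\dots,b^{-q_k}$. Put $q'=q_2+\dots+q_k$, $D_j=b^{-q_j}\partial/\partial v_j$ and $D_J=\prod_{j\in J}D_j$. We show that there are numbers $1\le r_i\le Kb^{q_1/\nu+q'/(\nu+1)}$ such that, on $Q$,
$$
|D_1X_i|\le K\langle X_i\rangle,\qquad |D_JX_i|\le Kr_i\quad\text{if }J\not\subseteq\{1\}, \tag{5}
$$
and such that, if $r_i>1$ and $y\ge1$,
$$
\lambda(\{\boldsymbol v\in Q:|X_i|\le y\})\le Kq'\lambda(Q)\,y/r_i. \tag{6}
$$

For the CDM we have $D_jT_j\asymp\langle T_j\rangle\asymp b^{q_j/\nu_j}$. Put $r_1=1$ and $r_i=\prod_{j\le i}b^{q_j/\nu_j}$ for $i\ge2$. The second bound in (5) follows from the product form (3) and the fact that $X_1$ depends only on $v_1$. The first follows from
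$$
\langle T_1\rangle^2\,\partial X_i/\partial T_1=T_1X_i+\sqrt\nu\,a_{i1}.
$$
For $i\ge2$ we have $D_iX_i=a_{ii}R_{i-1}D_iT_i\asymp r_i$, which gives (6).

For the SR we have $|D_1S|\le KS$, so that $S\asymp\sup_QS\le Kb^{q_1/\nu}$ on $Q$. Also $D_{j+1}Z_j\asymp q_{j+1}^{-1/2}$, by the usual estimate of the normal tail. With $r_i=\max(1,\sup_QS)$, this gives (5). If $r_i>1$, it also gives $D_{i+1}X_i\ge cr_i/q'$, and hence (6).

*Step 3: Decomposition on $Q$.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $[-1,1]$ and to 1 outside $[-2,2]$. For $\rho=1,b,b^2,\dots$, define on $Q$
$$
f_\rho=f\prod_{i:\,r_i>\rho}\chi(\rho X_i/r_i).
$$
As a function of $\boldsymbol X$, its derivative of multi-index $\boldsymbol\beta$, $|\boldsymbol\beta|\le k$, is at most $K\prod_i(\langle X_i\rangle+r_i/\rho)^{-\beta_i}$ in modulus. By (5), the block $\{1\}$ thus contributes a factor $K$ in (4), and any other block a factor $K\rho$. Therefore
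$$
|D_Jf_\rho|\le K\rho^{|J\setminus\{1\}|}. \tag{7}
$$

Cut each of the edges $2,\dots,k$ of $Q$ into $\rho$ equal parts. We call the resulting $\rho^{k-1}$ elementary intervals *$\rho$-cells*. For $\rho\ge b$, call a cell *active* if it meets $\{|X_i|\le2br_i/\rho\}$ for some $i$ with $r_i>\rho/b$. On all other cells $f=f_\rho=f_{\rho/b}$. The single 1-cell is declared active.

By (5), moving within a cell in the directions $2,\dots,k$ changes $X_i$ by at most $Kr_i/\rho$. Moving in direction 1 changes $\langle X_i\rangle$ by a bounded factor. An active cell with $\rho\ge b$ therefore lies in $\{|X_i|\le Kr_i/\rho\}$ for the corresponding $i$. By (6), the number of active $\rho$-cells satisfies
$$
N_\rho\le Kq'\rho^{k-2}. \tag{8}
$$

Suppose $\lambda(Q)\ge\delta$. Let $\rho_Q$ be the largest power of $b$ with $\rho^{k-1}\le\lambda(Q)/\delta$ and $\rho\le b\max_ir_i$. Then either $f=f_{\rho_Q}$ on $Q$, or the $\rho_Q$-cells have volume less than $b^{k-1}\delta$. Write
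$$
f=f_1+\sum_{b\le\rho\le\rho_Q}(f_\rho-f_{\rho/b})+(f-f_{\rho_Q})\quad\text{on }Q.
$$
By (7), the term of index $\rho$ is a sum of at most $N_\rho$ pieces with disjoint supports. The last term is a sum of at most $N_{\rho_Q}$ such pieces.

By Step 1, the integration error of $f1_Q$ is at most $K\delta\sum_{\rho\le\rho_Q}N_\rho$. Its distance from the elements of $\mathcal H$ supported in $Q$ is at most $K\sum_{\rho\le\rho_Q}(\delta N_\rho)^{1/2}$. Since $k\ge3$, (8) bounds both the error and the squared distance by $K\delta q'\rho_Q^{k-2}$.

*Step 4: Summation.* We have
$$
\rho_Q\le K\min\big\{b^{q_1/\nu+q'/(\nu+1)},\ (\delta b^{q_1+q'})^{-1/(k-1)}\big\}.
$$
The first entry grows geometrically in $q_1$ and the second decays geometrically. They cross at the value $(\delta b^{q'/(\nu+1)})^{-1/\theta}$. Since $(k-2)/\theta=1-\alpha$,
$$
\sum_{\lambda(Q)\ge\delta}\delta q'\rho_Q^{k-2}\le K\delta^\alpha\sum_{q_2,\dots,q_k}q'\,b^{-q'(1-\alpha)/(\nu+1)}\le K\delta^\alpha .
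$$

There are at most $K(1+|\log\delta|)^k$ intervals $Q$ with $\lambda(Q)\ge\delta$. The complement of their union has volume at most $K\delta(1+|\log\delta|)^k$. In part 1, the fraction of points in this complement obeys the same bound. As $f$ is bounded and $\alpha<1$, parts 1 and 2 follow.

For part 3, all constants above are uniform in $\boldsymbol a$, except the one in (6) for $i=d$. But for $y\ge1$,
$$
\sigma(\{\boldsymbol a:|\boldsymbol a\cdot\boldsymbol Y|\le y\})\le K\min(1,y/|\boldsymbol Y|)\le Ky/R_d,
$$
and $R_d\asymp r_d$ on $Q$. So (6) and (8) hold after integration over $\boldsymbol a$. Now apply Minkowski's inequality in $L_2(\sigma)$ to $\sum_\rho(\delta N_\rho)^{1/2}$ and conclude as before. ∎

### Proof of Proposition 2

For an integer $M$, let $\boldsymbol\ell(M)$ be the shape with $|\boldsymbol\ell(M)|=M$ and $\ell_j(M)=\lfloor M/\theta\rfloor$ for $j\ge2$.

**Lemma 1.** *Under the assumptions of Proposition 2, fix $b$ and $t'\ge0$. Let $M$ be large and $\ell_j(M)-t'\le\ell_j\le\ell_j(M)$ for all $j$. Then there are elementary intervals of shape $\boldsymbol\ell$, of total volume at least $cb^{-\alpha M}$, on whose union $\partial_{\{1,\dots,k\}}f$ has constant sign and modulus at least $cb^M$.*

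We call these intervals *good*.

*Proof.* Let the edge in the assumption be given by $u_i=(1+\varepsilon_i)/2$ for $i<d$, where $\varepsilon_i=\pm1$. Let $H(x)$ be the value of $\Psi$ at the point of this edge with $u_d=F(x)$, and put
$$
\Theta(x)=(xH'(x))^{(k-1)}=xH^{(k)}(x)+(k-1)H^{(k-1)}(x).
$$
If $\Theta$ vanished identically, then $xH'(x)$, and hence $H$, would be a polynomial. This is impossible because $H$ is bounded and non-constant. So $\Theta$ has no zero in some interval $[x_0-2\eta,x_0+2\eta]$.

With $\boldsymbol v'=(v_2,\dots,v_k)$, write
$$
X_i=sB_i(\boldsymbol v')+\epsilon_i(s),\qquad B_i=\sum_{j\le i}a_{ij}y_j(\boldsymbol v').
$$
For the SR, take $s=S$, $y_j=Z_j$ and $\epsilon_i=0$. For the CDM, restrict $v_1$ so that $Y_1$ has sign $\varepsilon_1$. Take $s=R_1$, $y_1=\varepsilon_1$ and $y_j=p_{j-1}T_j$ for $j\ge2$, where $p_j=R_j/R_1$. Then $\epsilon_i(s)=\varepsilon_1a_{i1}(\sqrt{s^2-\nu}-s)$. In both cases, as $s\to\infty$, we have $|ds/dv_1|\asymp s^{\nu+1}$, and $\epsilon_i(s)$ and $s\epsilon_i'(s)$ are $O(1/s)$.

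We claim that there is a point $\boldsymbol v'$ with
$$
\varepsilon_iB_i>0\ \ (i<d),\qquad B_d=0,\qquad \partial B_d/\partial v_j\ne0\ \ (2\le j\le k).
$$
For the SR, take $\boldsymbol Z=A^{-1}(\varepsilon_1,\dots,\varepsilon_{d-1},0)^\top$.

For the CDM, put $m_j=\sum_{l\le j}a_{dl}y_l$. Where $B_d=0$, a direct calculation gives
$$
\langle T_j\rangle^2\,\partial B_d/\partial T_j=a_{dj}p_{j-1}-T_jm_{j-1}.
$$
We have $B_1=\varepsilon_1$ and $m_1=\varepsilon_1\Sigma_{1d}\ne0$. Choose $T_2,\dots,T_{d-1}$ in turn. The condition $\varepsilon_jB_j>0$ restricts $T_j$ to a half-line. Given $m_{j-1}\ne0$, at most two values of $T_j$ make $m_j$ or the displayed expression vanish, and we avoid them. Finally, solve $B_d=0$ for $T_d$, noting that $\partial B_d/\partial T_d=a_{dd}p_{d-1}>0$. This proves the claim.

Let $W$ be a closed cube centered at this point on which the strict inequalities persist. Let $\boldsymbol v'\in W$, $|X_d-x_0|\le2\eta$ and $s\to\infty$. Regard $f$ as a function of $U_1,\dots,U_{d-1},X_d$, and apply (4) to the operators $s\partial_s,\partial/\partial v_2,\dots,\partial/\partial v_k$.

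For $i<d$ we have $\varepsilon_iX_i\asymp s$. So $U_i-(1+\varepsilon_i)/2$ and all its derivatives that occur are $O(s^{-\nu})$. Moreover, $s\partial_sX_d=X_d+O(1/s)$, and for nonempty $J\subseteq\{2,\dots,k\}$,
$$
\partial_JX_d=s\partial_s\partial_JX_d=s\,\partial_JB_d .
$$
A term of order $s^{k-1}$ thus arises only if $2,\dots,k$ lie in distinct blocks and all blocks act on $X_d$. The operator $s\partial_s$ either forms its own block or joins one of the $k-1$ others. Hence, uniformly,
$$
s\partial_s\partial_{\{2,\dots,k\}}f=s^{k-1}\Big(\Theta(X_d)\prod_{j=2}^k\frac{\partial B_d}{\partial v_j}+o(1)\Big).
$$
For large $s$ in this region, $\partial_{\{1,\dots,k\}}f$ therefore has constant sign and modulus at least $cs^\theta$.

Let $G_R$ be the set where $R\le s\le2R$, $|X_d-x_0|\le\eta$, and $\boldsymbol v'$ lies in the cube concentric with $W$ of half its size. For large $R$, the implicit function theorem gives $\lambda(G_R)\ge cR^{-\nu-1}$. Starting in $G_R$, change $v_1$ by at most $c_0R^{-\nu}$ and each other input by at most $c_0/R$. This changes $\log s$ and $X_d$ by $O(c_0)$. For small $c_0$ we thus stay in the region above.

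Now take $R=c_1b^{M/\theta}$ with $c_1$ small. Since $\ell_1(M)\ge\nu M/\theta$, the intervals of shape $\boldsymbol\ell$ have edges at most $c_0R^{-\nu},c_0/R,\dots,c_0/R$. Those that meet $G_R$ have the required properties. ∎

For a good interval $B$, cut each edge into $b$ equal parts. Let $h_B$ be the product, over all coordinates, of the indicator of the second part minus the indicator of the first. A mixed difference of $f$ over the vertices of an interval is the integral of $\partial_{\{1,\dots,k\}}f$ over that interval. So the numbers $\int fh_B$ have a common sign, and
$$
\Big|\int fh_B\Big|\ge c\lambda(B). \tag{9}
$$

*Part 1.* Take $M=m+1$ and any elementary interval $E$ of shape $\boldsymbol\ell(M)$. The number of scrambled points in $E$ is an integer with mean $1/b$, so its variance is at least $1/b-1/b^2\ge1/(2b)$. The average of $1_E$ over the net thus has variance at least $\|1_E\|_2^2/(2n)$.

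By Theorem 1, some nonzero $\boldsymbol\ell\le\boldsymbol\ell(M)$ has $\Gamma_{\boldsymbol\ell}\ge1/2$. Then $|\boldsymbol\ell|>m-t$, so $\ell_j\ge\ell_j(M)-t$ for all $j$. Apply Lemma 1 to the shape $\boldsymbol\ell-\boldsymbol 1$. The functions $h_B$ have disjoint supports and lie in the range of $\Pi_{\boldsymbol\ell}$. By (9) and Bessel's inequality,
$$
\|\Pi_{\boldsymbol\ell}f\|_2^2\ge c\sum_{B\text{ good}}\lambda(B)\ge cn^{-\alpha}.
$$
Theorem 1 now gives the result.

*Part 2.* The construction is related to the local reflections of Owen (2008). Take a $(t_0,M+t_0,k)$-net in base 2, and put $\boldsymbol\ell=\boldsymbol\ell(M)$. For each of its points, give binary digit $\ell_j+1$ of coordinate $j$ both values, for every $j$. This produces the $2^k$ vertices of an interval of volume $2^{-M-k}$. Split them into two classes according to the parity of the sum of these digits, and keep one class for each original point.

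Any such choice yields a $(t_0+k-1,M+t_0+k-1,k)$-net. Indeed, let $E$ be an elementary interval of shape $\boldsymbol\ell'$ with $|\boldsymbol\ell'|=M$. Then $\ell_j'\le\ell_j$ for some $j$. Flipping digit $\ell_j+1$ of coordinate $j$ preserves $E$ and exchanges the two classes. So exactly half of all the vertices in $E$ are kept. The vertices form $2^k$ digital shifts of the original net, so $E$ contains $2^{t_0+k-1}$ kept points.

Compare the choice that is even everywhere with the choice that is odd exactly in the good intervals of shape $\boldsymbol\ell$. The two estimates differ by $1/n$ times a sum of at least $c2^{(1-\alpha)M}$ mixed differences, all of one sign and of modulus at least $c$. One of the two errors is thus at least $cn^{-\alpha}$ in modulus.

*Part 3.* Take $b=2$, and consider the probability density $1+\sum_Bh_B$, where the sum is over the good intervals of shape $\boldsymbol\ell(M)$. At most one $h_B$ has a nonzero integral over a given $[\boldsymbol 0,\boldsymbol z)$. So its distribution function is within $2^{-M}$ of the uniform one. By (9), it changes the integral of $f$ by at least $c2^{-\alpha M}$. By the Glivenko–Cantelli theorem and the law of large numbers, a large enough sample from it has $D^*\le2^{1-M}$ and error at least $c2^{-\alpha M}$. Choose $M$ with $\delta/2<2^{1-M}\le\delta$. ∎

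### Counting points in the tails

From now on we use the CDM. Write $\boldsymbol Y_i=\boldsymbol Y(\boldsymbol v_i)$, $\Lambda=\Lambda(P_n)$ and $\boldsymbol\omega_i=\boldsymbol Y_i/|\boldsymbol Y_i|$. The zero vector is given an arbitrary direction. For $\boldsymbol\omega\in\mathbb S$ and $\boldsymbol y\in\mathbb R^d$, put
$$
s(\boldsymbol\omega,\boldsymbol y)=\angle(\boldsymbol\omega,\pm\boldsymbol y)+1/\langle\boldsymbol y\rangle,
$$
where the first term is the angle in $[0,\pi/2]$ between the two lines. We write $(g,h)$ for the inner product in $L_2(\sigma)$.

**Lemma 2.**

1. *For fixed $p>\theta$, all $\boldsymbol\omega\in\mathbb S$ and all $r>0$,*
$$
\sum_{i=1}^n\min\{1,(r\,s(\boldsymbol\omega,\boldsymbol Y_i))^{-p}\}\le K\Lambda(1+nr^{-\theta}). \tag{10}
$$
2. *Let $\mathcal C\subseteq\mathbb S$ be open and contain a point with positive first coordinate. For all large $R$, there is an interval of volume at least $cR^{-\nu}$ on which $R\le|\boldsymbol Y|\le KR$ and $\boldsymbol Y/|\boldsymbol Y|\in\mathcal C$.*

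*Proof.* For part 1, by dyadic summation it suffices to show that at most $K\Lambda(1+ns^\theta)$ points have $s(\boldsymbol\omega,\boldsymbol Y_i)\le s$. This is trivial unless $s$ is small. We may treat directions near $\boldsymbol\omega$ and near $-\boldsymbol\omega$ separately.

Map $\boldsymbol v$ to the unit vector $\boldsymbol x=(x_0,\dots,x_d)=(\sqrt\nu,\boldsymbol Y)/R_d$. The angles $\vartheta_j=\arctan T_j$ are spherical coordinates for $\boldsymbol x$:
$$
x_j=\sin\vartheta_j\prod_{l>j}\cos\vartheta_l,\qquad j\ge1 .
$$
Each $\vartheta_j$ is an increasing function of $v_j$ alone. Let $\boldsymbol x^*$ be the image of one of the points being counted. Then $x_0^*\le Ks$, and all the others satisfy $|\boldsymbol x-\boldsymbol x^*|\le s'$, where $s'=Ks$.

Put $w_j=|(x_0^*,\dots,x_j^*)|=\prod_{l>j}\cos\vartheta_l^*$. If $|\boldsymbol x-\boldsymbol x^*|\le s'$, the normalizations of $(x_0,\dots,x_j)$ and $(x_0^*,\dots,x_j^*)$ differ by at most $2s'/w_j$. Their latitudes are $\vartheta_j$ and $\vartheta_j^*$. So all the points being counted lie in the interval
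$$
B=\{\boldsymbol v:|\vartheta_j-\vartheta_j^*|\le\pi s'/w_j\text{ for all }j\}.
$$

Conversely, pass from $\boldsymbol x^*$ to any point of $B$ by changing $\vartheta_1,\vartheta_2,\dots$ in this order. Each change moves $\boldsymbol x$ by at most $\pi s'$. Hence on $B$ we have $|\boldsymbol Y|\ge c/s$, and $\boldsymbol Y/|\boldsymbol Y|$ lies in a fixed cap of radius $Ks$. The length and direction of a spherical $t_\nu$ vector are independent, so $\lambda(B)\le Ks^\nu s^{d-1}=Ks^\theta$. The definition of $\Lambda$ gives the required count.

For part 2, let $v_1\to1$. Then $\boldsymbol Y/Y_1$ converges, locally uniformly in $\boldsymbol v'=(v_2,\dots,v_d)$, to $(1,T_2,\langle T_2\rangle T_3,\dots)$. This limit takes every value in $\{1\}\times\mathbb R^{d-1}$. So we can take the product of $\{R\le Y_1\le2R\}$ with a suitable fixed cube in $\boldsymbol v'$. ∎

### Proof of Proposition 3

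Put $H=F(1-F)$ and $E(\boldsymbol a)=\sum_iH(\boldsymbol a\cdot\boldsymbol Y_i)$. Then $ne_n(\boldsymbol a)-E(\boldsymbol a)$ does not depend on $\boldsymbol a$, and $E$ is even. So it suffices to prove
$$
\operatorname{Var}_\sigma(E)\ge c\Lambda^{-\gamma}n^{1-\alpha}. \tag{11}
$$

The Funk transform $\mathcal Rg(\boldsymbol a)$ is the mean of $g$ over $\mathbb S\cap\boldsymbol a^\perp$. It multiplies spherical harmonics of degree $2q$ by $(-1)^qc_q$, where
$$
c_q=\frac{1\cdot3\cdots(2q-1)}{(d-1)(d+1)\cdots(d+2q-3)}\asymp(1+q)^{-(d-2)/2};
$$
see Groemer (1996, Section 3.4). We will write $4E$ as the Funk transform of a sum of nonnegative functions, and show that its highest peaks cannot cancel.

*Step 1: A positive representation.* Let $X=Z/\sqrt V$ and $X'=Z'/\sqrt{V'}$, where $Z,Z'$ are standard normal, $V,V'\sim G$, and all four are independent. Then
$$
4H(x)=1-(2F(x)-1)^2=\mathbb P(\max(|X|,|X'|)>|x|).
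$$
As in Craig (1991), write $(Z,Z')$ in polar coordinates, with angle $\vartheta$. Half the squared radius is standard exponential, so
$$
4H(x)=\mathbb E[e^{-Mx^2}],\qquad M=\tfrac12\min\{V/\cos^2\vartheta,\ V'/\sin^2\vartheta\}.
$$
Since $M\le\max(V,V')$, all moments of $M$ are finite. Also $\mathbb P(2\le M\le3)>0$.

Given $M$, let $N_i$ be Poisson with mean $M|\boldsymbol Y_i|^2$. Then
$$
4H(\boldsymbol a\cdot\boldsymbol Y_i)=\mathbb E\big[(1-(\boldsymbol a\cdot\boldsymbol\omega_i)^2)^{N_i}\big].
$$
The number $c_q$ is also the $2q$th moment of a coordinate on the unit sphere of $\mathbb R^{d-1}$. Hence $\mathcal R$ maps $\boldsymbol\xi\mapsto(\boldsymbol\omega\cdot\boldsymbol\xi)^{2q}$ to $c_q(1-(\boldsymbol a\cdot\boldsymbol\omega)^2)^q$. Therefore $4E=\mathcal R\kappa$, where
$$
\kappa(\boldsymbol\xi)=\sum_i\sum_{q\ge0}\mathbb P(N_i=q)\,\frac{(\boldsymbol\omega_i\cdot\boldsymbol\xi)^{2q}}{c_q}.
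$$
The function $\kappa$ is even. It is smooth because $N_i$ has all moments.

*Step 2: Bounds at each scale.* For $r=1,2,4,\dots$, let $\kappa_r$ be the part of $\kappa$ with $r^2\le q+1<4r^2$. Let $\mu_r$ be the measure that gives mass $\mathbb P(N_i+1\ge r^2)$ to $\boldsymbol\omega_i$, for each $i$. Fix an integer $h$ with $2h>\theta$. By Markov's inequality, this mass is at most $K\min\{1,(\langle\boldsymbol Y_i\rangle/r)^{2h}\}$. So (10) gives
$$
\mu_r(\mathcal C)\le K\Lambda(1+nr^{-\theta})\quad\text{for every cap }\mathcal C\text{ of radius }1/r. \tag{12}
$$

On functions of $y=1-(\boldsymbol\omega\cdot\boldsymbol\xi)^2$, the spherical Laplacian is
$$
\Delta=4y(1-y)\partial_y^2+(2d-2-2d\,y)\partial_y .
$$
Hence $\Delta^j$ is a linear combination of operators $y^l\partial_y^{l'}$ with $l'-l\le j$. For $r^2\le q+1<4r^2$ and $0\le y\le1$, we have $|\partial_y^{l'}(1-y)^q|\le Kr^{2l'}e^{-r^2y}$. It follows that, for $j\in\{0,h\}$,
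$$
|\Delta^j\kappa_r(\boldsymbol\xi)|\le Kr^{d-2+2j}\int e^{-r^2(1-(\boldsymbol\omega\cdot\boldsymbol\xi)^2)/2}\,d\mu_r(\boldsymbol\omega). \tag{13}
$$
Covering $\mathbb S$ by caps of radius $1/r$ with bounded overlap and using (12), we see that the integral is at most $K\Lambda(1+nr^{-\theta})$.

*Step 3: Removing the background.* Let $r_0$ be the power of 2 in $[n^{1/\theta},2n^{1/\theta})$. Let $\mathcal A$ be the operator that averages over caps of radius $1/r_0$, and put $\mathcal Q=(\mathrm{Id}-\mathcal A)^h$. The operator $\mathcal A$ is a contraction on $L_2$ and $L_\infty$, and it acts as a scalar on the harmonics of each degree. It therefore commutes with $\Delta$ and with integral operators whose kernel is a function of $\boldsymbol\omega\cdot\boldsymbol\xi$. By Green's formula, $\|g-\mathcal Ag\|_\infty\le Kr_0^{-2}\|\Delta g\|_\infty$.

For $r\le r_0$, (13) gives
$$
\|\mathcal Q\kappa_r\|_\infty\le Kr_0^{-2h}\|\Delta^h\kappa_r\|_\infty\le K\Lambda r^{d-2}(r/r_0)^{2h-\theta}.
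$$

For $r>r_0$, use (13) with $j=0$ and $\mu_r\le\mu_{r_0}$. The kernel in (13), including the factor $r^{d-2}$, has $\sigma$-integral at most $K/r$. By (12), $\mathcal A\mu_{r_0}$ has density at most $K\Lambda r_0^{d-1}$. So
$$
0\le\mathcal A\kappa_r\le K\Lambda r_0^{d-1}/r .
$$

Put $\kappa^+=\sum_{r>r_0}\kappa_r$. We sum the last two bounds over $r$ and expand $\mathcal Q\kappa^+$ by the binomial theorem. This gives, for a constant $K_1$,
$$
\mathcal Q\kappa\ge\kappa^+-K_1\Lambda r_0^{d-2}\quad\text{on }\mathbb S. \tag{14}
$$

*Step 4: Peaks.* Let $L=K_2\Lambda^{1/(d-2)}r_0$, where $K_2\ge2$ is a large constant. Take the interval of Lemma 2, part 2, with $R=L$ and $\mathcal C=\mathbb S$. Let $I$ be the set of indices of the points in it.

For $i\in I$, condition on $2\le M\le3$ and apply Chebyshev's inequality. This gives $\mathbb P(L^2\le N_i\le KL^2)\ge c$. These values of $q$ belong to $\kappa^+$, and all terms of $\kappa^+$ are nonnegative. Hence
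$$
\kappa^+\ge c_2L^{d-2}\quad\text{on }\mathcal C_i=\{\boldsymbol\xi:1-(\boldsymbol\omega_i\cdot\boldsymbol\xi)^2\le L^{-2}\},
$$
with $c_2$ independent of $K_2$. Fix $K_2$ with $c_2K_2^{d-2}\ge2K_1$. By (14),
$$
\mathcal Q\kappa\ge cL^{d-2}\quad\text{on }\mathcal C_i,\ i\in I. \tag{15}
$$

We have $nL^{-\nu}\asymp n^{(d-1)/\theta}\Lambda^{-\nu/(d-2)}$ and $(d-1)/\theta>1-\alpha$. If the constant in the hypothesis $\Lambda^\gamma\le cn^{1-\alpha}$ is small enough, then $n$ times the volume of our interval is at least $2\Lambda$. The definition of $\Lambda$ then gives
$$
|I|\ge cnL^{-\nu}/\Lambda. \tag{16}
$$

*Step 5: Duality.* Let $\varphi_0\ge0$ be smooth, supported in $[-1,1]$ and positive at 0. Put
$$
\varphi(\boldsymbol\xi)=\sum_{i\in I}\varphi_0\big(L^2(1-(\boldsymbol\omega_i\cdot\boldsymbol\xi)^2)\big).
$$
Each summand is supported in $\mathcal C_i$ and has integral of order $L^{1-d}$. So (15) gives $(\mathcal Q\kappa,\varphi)\ge c|I|/L$.

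By (10) with $r=L$, no point lies in more than $K\Lambda$ of the sets $\mathcal C_i$. Hence $\|\Delta^j\varphi\|_2^2\le K\Lambda|I|L^{4j+1-d}$ for $j\in\{0,d\}$. Let $\varphi_{(l)}$ be the harmonic component of degree $l$. Using $j=0$ for $l\le L$ and $j=d$ for $l>L$, we obtain
$$
\sum_l(1+l)^{d-2}\|\varphi_{(l)}\|_2^2\le K\Lambda|I|/L .
$$

The operator $\mathcal Q$ annihilates constants, and its eigenvalues are bounded by $2^h$. Also $\|\kappa_{(2q)}\|_2=4\|E_{(2q)}\|_2/c_q$. By the Cauchy–Schwarz inequality,
$$
c|I|/L\le K\sum_{q\ge1}\|\kappa_{(2q)}\|_2\|\varphi_{(2q)}\|_2\le K\operatorname{Var}_\sigma(E)^{1/2}(\Lambda|I|/L)^{1/2}.
$$
Together with (16), this gives $\operatorname{Var}_\sigma(E)\ge cnL^{-\nu-1}\Lambda^{-2}$. Substituting the value of $L$ yields (11). ∎

### Proof of Proposition 4

We follow the plan of Roth (1954) and test the error against many almost orthogonal functions. Ours are localized ridge functions with vanishing moments, similar to the ridgelets of Candès (1999).

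The first $d-1$ components $\boldsymbol u_j'$ of the $j$th sample do not depend on $\boldsymbol a$. With $H_j(x)=\Psi(\boldsymbol u_j',F(x))$, we therefore have
$$
ne_n(\boldsymbol a)=\sum_jH_j(\boldsymbol a\cdot\boldsymbol Y_j)-n\mu(\boldsymbol a),
$$
where $\mu(\boldsymbol a)=\mathbb E[\Psi(\boldsymbol U)]$. Differentiating the $t$ density with respect to $\Sigma$ under the integral shows that $\mu$ is smooth on $\mathbb S_+$.

Fix an integer $p>\theta$ and a nonzero smooth $\zeta\ge0$ with compact support in $O$. Let $w$ be the $p$th derivative of a smooth probability density supported in $[1,2]$. For $\boldsymbol\omega\in\mathbb S$ and $L\ge4$, put
$$
\varphi_{\boldsymbol\omega,L}(\boldsymbol a)=\zeta(\boldsymbol a)\,L\,w(L\,\boldsymbol a\cdot\boldsymbol\omega).
$$
Use coordinates $\boldsymbol a=x\boldsymbol\omega+\sqrt{1-x^2}\,\boldsymbol\xi$ with $\boldsymbol\xi\in\mathbb S\cap\boldsymbol\omega^\perp$. Write $\zeta\,d\sigma=\tilde\zeta(x,\boldsymbol\xi)\,dx\,d\boldsymbol\xi$ and $\bar g(x)=\int g\tilde\zeta\,d\boldsymbol\xi$. Integration by parts gives
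$$
|(g,\varphi_{\boldsymbol\omega,L})|\le L^{-p}\sup_{1/L\le x\le2/L}|\bar g^{(p)}(x)|. \tag{17}
$$
In particular, $(1,\varphi_{\boldsymbol\omega,L})$ and $(\mu,\varphi_{\boldsymbol\omega,L})$ are $O(L^{-p})$.

*Step 1: Distant points.* Suppose that $|H^{(l)}(x)|\le K\langle x\rangle^{-l}$ for $0\le l\le p$. This holds uniformly for the functions $H_j$, and it holds for $w$. We claim that $g(\boldsymbol a)=H(\boldsymbol a\cdot\boldsymbol y)$ satisfies
$$
|(g,\varphi_{\boldsymbol\omega,L})|\le K\min\{1,(L\,s(\boldsymbol\omega,\boldsymbol y))^{-p}\}. \tag{18}
$$
The bound $K$ is immediate, and (17) gives the bound $K(\langle\boldsymbol y\rangle/L)^p$. It remains to prove the bound $K(L\vartheta)^{-p}$, where $\vartheta=\angle(\boldsymbol\omega,\pm\boldsymbol y)$. We may assume $L\sin\vartheta\ge32$.

After replacing $H(x)$ by $H(-x)$ if necessary, write $\boldsymbol y=|\boldsymbol y|(\cos\vartheta\,\boldsymbol\omega+\sin\vartheta\,\boldsymbol\eta)$ with a unit vector $\boldsymbol\eta\perp\boldsymbol\omega$. Then $g=\tilde H(z)$, where
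$$
\tilde H(z)=H(|\boldsymbol y|z\sin\vartheta),\qquad z=x\cot\vartheta+\sqrt{1-x^2}\,\tau,\qquad\tau=\boldsymbol\xi\cdot\boldsymbol\eta .
$$
Here $|\tilde H^{(l)}(z)|\le K|z|^{-l}$, and both $x$ and $x\cot\vartheta$ are at most $1/16$.

Split $\bar g$ by a smooth partition of unity into parts with $|\tau|\ge1/4$ and $|\tau|\le1/2$. In the first part $|z|\ge1/8$, so each derivative in $x$ costs a factor of at most $K/\vartheta$.

The second part has the form $\int\tilde H(z)m(x,\tau)\,d\tau$, with $m$ supported in $|\tau|\le1/2$. The function $m$ has bounded derivatives, because $\boldsymbol\xi\mapsto\tau$ has no critical point there. Take $z$ as the variable of integration. Derivatives in $x$ then fall only on $m$ and the Jacobian, and again each costs at most $K/\vartheta$. Thus $|\bar g^{(p)}|\le K\vartheta^{-p}$, and (17) proves (18).

*Step 2: Nearby points.* Let $L\to\infty$ and $Ls(\boldsymbol\omega,\boldsymbol Y_j)\to0$. On the support of $\varphi_{\boldsymbol\omega,L}$ we then have $\boldsymbol a\cdot\boldsymbol Y_j=\pm|\boldsymbol Y_j|x(1+o(1))$ and $|\boldsymbol Y_j|x\to\infty$. The sign is that of $\boldsymbol\omega\cdot\boldsymbol Y_j$.

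Put $\beta_j=(\partial\Psi/\partial u_d)(\boldsymbol u_j',1)$ for the plus sign, and $\beta_j=-(\partial\Psi/\partial u_d)(\boldsymbol u_j',0)$ for the minus sign. By assumption $\beta_j\ge0$ in both cases, and $\beta_j\ge c$ in the first. Since $1-F(x)\sim c_\nu x^{-\nu}$ for a constant $c_\nu>0$,
$$
H_j(\boldsymbol a\cdot\boldsymbol Y_j)=H_j(\pm\infty)-c_\nu(|\boldsymbol Y_j|x)^{-\nu}(\beta_j+o(1)).
$$
Consequently, uniformly in $j$ and $\boldsymbol\omega$,
$$
(H_j(\boldsymbol a\cdot\boldsymbol Y_j),\varphi_{\boldsymbol\omega,L})=-(L/|\boldsymbol Y_j|)^\nu\big(\beta_jW(\boldsymbol\omega)+o(1)\big)+O(L^{-p}), \tag{19}
$$
where
$$
W(\boldsymbol\omega)=c_\nu\int_1^2w(z)z^{-\nu}dz\int\tilde\zeta(0,\boldsymbol\xi)\,d\boldsymbol\xi .
$$
Integrating by parts $p$ times shows that the first integral is positive. So $W$ is a positive multiple of the Funk transform of $\zeta$. It is continuous, even, nonnegative and not identically zero. Hence $W\ge c$ on an open set $\mathcal C$ as in Lemma 2, part 2.

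*Step 3: Choosing a scale for each point.* Put $r_0=n^{1/\theta}$. Let $N$ be an integer, independent of $n$, that bounds the right-hand side of (10) for all $r\ge r_0$ and $\Lambda\le\Lambda_0$. We will choose constants
$$
1=x_0<y_0<x_1<y_1<\dots<y_N<x_{N+1}
$$
in this order, independently of $n$ and $P_n$. Put $R=x_{N+1}r_0$. Let $I$ index the points in the interval that Lemma 2 provides for $R$ and $\mathcal C$. For large $n$ we have $|I|\ge cnR^{-\nu}$.

Fix $i\in I$ and write $s_j=s(\boldsymbol\omega_i,\boldsymbol Y_j)$. By (10), at most $N$ indices $j$ have $Rs_j\le x_{N+1}$. So for some $l\in\{0,\dots,N\}$, no value $Rs_j$ lies in $(x_l,x_{l+1}]$. Put $L_i=R/y_l$ and $\varphi_i=\varphi_{\boldsymbol\omega_i,L_i}$.

Consider first the indices with $Rs_j\le x_l$. There are at most $N$ of them, they include $i$, and they satisfy $L_is_j\le x_l/y_l$. For large $n$ they also satisfy $L_i/|\boldsymbol Y_j|\le2x_l/y_l$. By (19) and $|\boldsymbol Y_i|\le KR$, their total contribution to $(ne_n,\varphi_i)$ is at most
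$$
-4c_3y_l^{-\nu}+N(2x_l/y_l)^\nu\,o(1)+O(NL_i^{-p}).
$$
Here $c_3>0$ does not depend on the constants being chosen, and $o(1)$ tends to zero as $y_l/x_l\to\infty$ and $n\to\infty$. Given $x_l$, choose $y_l$ so large that this is at most $-3c_3y_l^{-\nu}$ for large $n$.

All other indices have $rs_j>1$, where $r=R/x_{l+1}\ge r_0$. By (18) and (10), their contribution is at most
$$
K(r/L_i)^p\sum_{rs_j>1}(rs_j)^{-p}\le KN(y_l/x_{l+1})^p
$$
in modulus. Given $y_l$, choose $x_{l+1}$ so large that this is at most $c_3y_l^{-\nu}$.

Finally, $n|(\mu,\varphi_i)|\le Knr_0^{-p}\to0$. For large $n$ we conclude that
$$
(ne_n,\varphi_i)\le-c_3y_N^{-\nu}\quad\text{for all }i\in I. \tag{20}
$$

*Step 4: Almost orthogonality.* All constants are now fixed, and $r_0\le L_i\le R=Kr_0$. For $i,j\in I$, apply (18) with $\zeta^2$ in place of $\zeta$, with $H=w$, and with $\boldsymbol y=L_j\boldsymbol\omega_j$. Since $L_j\le|\boldsymbol Y_j|$, we get
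$$
|(\varphi_i,\varphi_j)|\le Kr_0\min\{1,(r_0\,s(\boldsymbol\omega_i,\boldsymbol Y_j))^{-p}\}.
$$
By (10), $\|\sum_{i\in I}\varphi_i\|_2^2\le Kr_0|I|$. All $\varphi_i$ are supported in $O$. So (20) and the Cauchy–Schwarz inequality give
$$
n^2\int_Oe_n^2\,d\sigma\ge\frac{c|I|^2}{r_0|I|}\ge cnr_0^{-\nu-1}=cn^{1-\alpha}.\qquad∎
$$
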